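# Structural Risk Minimization with Arbitrary Luckiness Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The luckiness theorem of Shawe-Taylor, Bartlett, Williamson and Anthony bounds the error of a hypothesis chosen from a data-dependent hierarchy, provided the hierarchy is "probably smooth" on a double sample. This paper gives a luckiness theorem that places no condition on the hierarchy. For any luckiness function we define a *replacement level* $\lambda$, which counts dichotomies of the training sample alone, and show that $\log_2\lambda$ may be treated as a number of errors on an independent test set. The probability that some hypothesis has $\lambda\le 2^t$ and error at least $\epsilon$ is at most twice the probability that a binomial $(m,\epsilon)$ variable is at most $t+1$, where $m$ is the sample size. Apart from the factor two and the shift by one, this is best possible for all $m$, $t$ and $\epsilon$. In particular, the error bound has leading term $(\log_2\lambda)/m$, with the optimal constant. The proof is by linear algebra in characteristic two. We also allow training errors. As an application we obtain a margin bound for arbitrary real-valued classes that can be of order $1/m$ even when the fat-shattering dimension on the sample is of order $m/\log m$.

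**Keywords:** Luckiness, Structural Risk Minimization, Large Margin, Fat-Shattering Dimension, Binomial Tail, Polynomial Method.

## 1 Introduction

Structural risk minimization [22] ranks the hypotheses before any data are seen, and gives its best guarantees to those of low rank. Many useful rankings cannot be fixed so early. The margin of a classifier, for example, is defined only once there is a sample.

Shawe-Taylor, Bartlett, Williamson and Anthony [21] treated such rankings in two stages. They first bounded the error of a large margin classifier by a quantity of order $d\log^2 m/m$, where $d$ is a fat-shattering dimension. They then proved a general theorem in which the ranking is given by a *luckiness function* of the sample and the hypothesis.

The general theorem has three limitations. It applies only to *probably smooth* luckiness functions, and establishing this property takes a separate probabilistic argument in each case. It measures complexity by a bound valid on a double sample, which may greatly exceed the complexity observed. Finally, it charges a factor $\log m$ for each point that must be discarded from the double sample. The authors asked for lower bounds, and whether a better proof or a better definition would remove that factor.

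Later frameworks have kept a condition of a similar kind. Herbrich and Williamson [14] adapt luckiness to a given algorithm and require a smallness property on the double sample. Cannon *et al.* [8] use worst-case shatter coefficients of the data-dependent class. Foster *et al.* [9], who remark on how hard the smallness condition is to verify, assume that the class is stable under a change of one example. Partial concept classes [1] and the method of Pour and Ben-David [17] exploit data-dependent assumptions through specially constructed learners. For a fixed class, Boucheron, Lugosi and Massart [5] obtained bounds in terms of the observed number of dichotomies, and Antos *et al.* [3] in terms of the observed fat-shattering dimension. These rest on concentration of the particular quantity observed.

We show that no condition is needed if the level of a hypothesis $h$ is defined a little differently. In [21] one counts the dichotomies of the hypotheses that are at least as lucky as $h$. We count those of the hypotheses that *could be made* as lucky as $h$ by replacing examples they misclassify. For every luckiness function, the logarithm of this count obeys essentially the binomial bound that governs the number of errors on a test set [16].

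Section 2 recalls the theorem of [21] and shows that, under the original definition, its extra logarithm cannot be removed. Section 3 contains the new theorem and a matching lower bound. Section 4 allows errors on the training sample. Section 5 deduces the margin bound, and Section 6 works out further examples. Between them, Sections 3 and 6 cover all the luckiness functions considered in [21].

Several ingredients of the proofs are borrowed. Bounding the size of a set by a triangular system of polynomials is a classical method [4]. The space of monomials that we use appears in the $k$-ary Sauer lemma of Hanneke, Meng, Moran and Shaeiri [13], and the random parity checks are Razborov's [18]. Arrays with many ghost examples for each training example were used by Haghifam *et al.* [11]. Section 4 uses a ghost sample consisting entirely of errors, as do Høgsgaard [15] and Hanneke and Kontorovich [12].

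Throughout, $\log$ has base 2, $\ln$ has base $e$, and $[m]=\{1,\dots,m\}$. We write

$$\mathrm{Bin}(m,r,\epsilon)=\sum_{j=0}^{\min\{r,m\}}\binom mj\epsilon^j(1-\epsilon)^{m-j}.$$

Examples are drawn independently from a distribution $P$ on a space $Z$. Each hypothesis $h\in H$ has an error set $E_h\subseteq Z$. Its generalization error is $\mathrm{er}_P(h)=P(E_h)$, and its number of errors on $\boldsymbol z\in Z^m$ is $\mathrm{Er}_{\boldsymbol z}(h)$. It is *consistent* with $\boldsymbol z$ if this number is zero. In classification, $z_i=(x_i,y_i)\in X\times\{-1,1\}$ and $\boldsymbol x=(x_1,\dots,x_m)$. As in [21], the events we consider are assumed to be measurable.

## 2 The Standard Luckiness Bound

In this section $H$ is a class of binary functions on $X$, and the labels are given by a target in $H$. A luckiness function in the sense of [21] assigns a number $L(\boldsymbol x,h)\ge0$ to each finite sequence of inputs and each hypothesis. The *level* $\ell(\boldsymbol x,h)$ is the number of dichotomies of $\boldsymbol x$ realized by hypotheses $g$ with $L(\boldsymbol x,g)\ge L(\boldsymbol x,h)$.

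The function $L$ is *probably smooth* with respect to $\eta$ and $\phi$ if, for every target and distribution, a sample of length $2m$ with first half $\boldsymbol x$ has the following property with probability at least $1-\delta$. For each $h$ consistent on $\boldsymbol x$, one can delete at most a fraction $\eta(m,L(\boldsymbol x,h),\delta)$ of the $2m$ points so that $h$ has level at most $\phi(m,L(\boldsymbol x,h),\delta)$ on the rest.

**Theorem 2.1 ([21, Theorem 5.5])** *Let $L$ be probably smooth with respect to $\eta$ and $\phi$, let $p_1,\dots,p_{2m}>0$ have sum 1, and let $0<\delta<1/2$. With probability at least $1-\delta$, for every $i$, each consistent $h$ with $\phi(m,L(\boldsymbol x,h),\delta)\le2^{i+1}$ satisfies*

$$\mathrm{er}_P(h)\le\frac2m\left(i+1+\log\frac4{p_i\delta}\right)+4\eta\big(m,L(\boldsymbol x,h),p_i\delta/4\big)\log 4m .$$

One might hope to replace the last term by a constant multiple of $\eta$. This fails because the choice of deleted points can itself encode a hypothesis.

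**Proposition 2.2** *For arbitrarily large $m$ there are a class, a target, a distribution, and a probably smooth luckiness function with $\eta=1/m$, such that with probability $1-o(1)$ some consistent $h$ has*

$$\phi(m,L(\boldsymbol x,h),\delta)=1\qquad\text{and}\qquad \mathrm{er}_P(h)=\left(\tfrac12+o(1)\right)\frac{\ln m}{m}.$$

**Proof:** Let $X$ be the integers modulo $n+1$, and let $H$ consist of the functions $h_c$, $c\in X$, where $h_c$ is positive only at $c$. Call a sequence *rich* if its set $A$ of values has at least $(n+4)/2$ elements. In that case every $v\in X$ is a sum of two distinct elements of $A$, since $|A\cap(v-A)|\ge3$ and $2a=v$ has at most two solutions. Define

$$L(\boldsymbol x,h_c)=2\cdot\mathbf 1[\boldsymbol x\text{ is rich}]+\mathbf 1\Big[\sum_i x_i=c\Big],$$

and put $\phi=1$ when $L\ge2$ and $\phi=n+1$ otherwise.

If the first half of a double sample is rich, we can delete two points so that the remaining ones sum to $c$. Then $h_c$ is the unique luckiest hypothesis and has level 1. In any case the level is at most $|H|=n+1$. Hence $L$ is probably smooth with $\eta=1/m$, for every $\delta$.

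Take the target $h_0$, the uniform distribution on $X\setminus\{0\}$, and $m=\lfloor\frac12n\ln n\rfloor$. The number $M$ of nonzero residues missing from the sample has mean $n(1-1/n)^m\sim\sqrt n$. It is a sum of negatively correlated indicators, so its variance is at most its mean. Thus $1\le M\le n/4$ with probability $1-o(1)$. For $n\ge8$ the sample is then rich, and a missing residue $c\ne0$ gives a consistent $h_c$ with error $1/n\sim(\ln m)/(2m)$. ∎

The logarithm can therefore be removed only by changing the definition.

## 3 Luckiness without Smoothness

From now on a *luckiness function* is any map

$$L:Z^m\times H\to\mathbb R\cup\{-\infty\}.$$

It may depend on the labels and on the order of the examples, and it need only be defined for samples of length $m$.

We also allow each pair $(\boldsymbol z,h)$ to designate an arbitrary set $J(\boldsymbol z,h)\subseteq[m]$ of *anchors*. These may be thought of as support vectors. Unless anchors are mentioned we take $J\equiv\emptyset$, and condition (iv) below is then vacuous.

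**Definition 3.1** *A set $B\subseteq[m]$ is* replaceable *for $(\boldsymbol z,h)$ if there are $\boldsymbol z'\in Z^m$ and $g\in H$ such that*

*(i) $z_i'=z_i$ for all $i\notin B$;*

*(ii) $z_i\in E_g$ for all $i\in B$;*

*(iii) $L(\boldsymbol z',g)\ge L(\boldsymbol z,h)$;*

*(iv) $B\cap J(\boldsymbol z',g)=\emptyset$.*

*We call $(\boldsymbol z',g)$ a* witness *for $B$. The* replacement level *$\lambda(\boldsymbol z,h)$ is the number of replaceable sets.*

The empty set has witness $(\boldsymbol z,h)$, so $1\le\lambda\le2^m$. The replacement level does not depend on $P$.

Often we set $L=-\infty$ on inconsistent pairs. If $L(\boldsymbol z,h)$ is finite, a witness $g$ is then consistent with $\boldsymbol z'$, and $B$ is exactly the set of errors of $g$ on $\boldsymbol z$. In that case $\lambda$ counts dichotomies of the training sample.

### 3.1 Examples

**Example 3.2** *Let $H$ be a class of binary functions and $c:H\to\mathbb R$ any measure of complexity. Put $L(\boldsymbol z,h)=-c(h)$ on consistent pairs and $-\infty$ elsewhere. For consistent $h$, the level $\lambda(\boldsymbol z,h)$ is at most the number of dichotomies of $\boldsymbol x$ realized by $\{g:c(g)\le c(h)\}$.*

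This covers any fixed hierarchy. With $c$ constant it gives $\lambda\le|H_{|\boldsymbol x}|$, which by Sauer's lemma [20] is at most $(em/U)^U$ if $H$ has VC dimension $U\ge1$ on the sample.

The next example shows why the original level, measured on the training sample, cannot be used in general.

**Example 3.3** *Let the inputs be uniform on $[0,1]$, with all labels positive. Let $h_{\boldsymbol x}$ be positive only at the points of $\boldsymbol x$, and let $L(\boldsymbol z,h)=\mathbf 1[h=h_{\boldsymbol x}]$. Then $h_{\boldsymbol x}$ has error 1 although $\ell(\boldsymbol x,h_{\boldsymbol x})=1$. Its replacement level is almost surely $2^m$, since any set of points may be replaced by new ones.*

### 3.2 A Binomial Bound for the Replacement Level

We begin with a finite counting problem. Fix integers $0\le n<q$ and $s\ge0$. Let $A\subseteq[q]^m$ carry a strict total order $\prec$. Suppose each $a\in A$ comes with a set $J(a)\subseteq[m]$ of size at most $s$, and with sets

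$$S_i(a)\subseteq[q]\setminus\{a_i\},\qquad |S_i(a)|=n\qquad(i\in[m]).$$

Put $D(a,b)=\{i:a_i\ne b_i\}$. Write $a\to b$ if every $i\in D(a,b)$ satisfies $i\notin J(a)$ and $b_i\in S_i(a)$.

**Lemma 3.4** *Suppose that for each $b\in A$ the family*

$$\mathcal D(b)=\{D(a,b):a\in A,\ a\prec b,\ a\to b\}$$

*has at most $N-1$ members. Then for every integer $t\ge0$,*

$$\big(1-(N-1)2^{-t}\big)\,|A|\le q^m\,\mathrm{Bin}(m,s+t,n/q).$$

**Proof:** Identify $[q]$ with a subset of a field $\mathbb K$ of characteristic two. Let $W$ be the space of functions $[q]^m\to\mathbb K$ spanned by the monomials $\xi_1^{k_1}\cdots\xi_m^{k_m}$ in which $0\le k_i<q$ for all $i$, and $k_i\ge q-n$ for at most $s+t$ indices. Counting these monomials gives

$$\dim W\le\sum_{j=0}^{\min\{s+t,m\}}\binom mjn^j(q-n)^{m-j}=q^m\,\mathrm{Bin}(m,s+t,n/q).\tag{1}$$

Every function $[q]\to\mathbb K$ is a polynomial of degree less than $q$. Hence a product $\prod_iv_i(\xi_i)$ lies in $W$ whenever all but at most $s+t$ of its factors are polynomials of degree less than $q-n$.

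For $a\in A$ define

$$u_{a,i}(\xi)=\begin{cases}\mathbf 1[\xi=a_i]&\text{if }i\in J(a),\\[1ex]\displaystyle\prod_{c\in[q]\setminus(S_i(a)\cup\{a_i\})}\frac{\xi-c}{a_i-c}&\text{otherwise.}\end{cases}$$

In the second case the degree is $q-n-1$. Choose independent, uniformly random subsets $R_1,\dots,R_t$ of $[m]$, and put

$$F_a(\boldsymbol\xi)=\prod_{i=1}^mu_{a,i}(\xi_i)\cdot\prod_{j=1}^t\Big(1+\sum_{i\in R_j}\mathbf 1[\xi_i\ne a_i]\Big).$$

When the second product is expanded, each term is a product of at most $t$ functions of one variable. Multiplying by such a term alters at most $t$ of the factors $u_{a,i}$. At most $s$ further factors have indices in $J(a)$, and all the others have degree less than $q-n$. Therefore $F_a\in W$.

Clearly $F_a(a)=1$. If $F_a(b)\ne0$, the first product shows that $a\to b$. The second shows, since the characteristic is two, that $|R_j\cap D(a,b)|$ is even for every $j$.

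Call $b\in A$ *isolated* if each member of $\mathcal D(b)$ has odd intersection with some $R_j$. The members of $\mathcal D(b)$ are nonempty, and a fixed nonempty set has even intersection with every $R_j$ with probability $2^{-t}$. So each $b$ is isolated with probability at least $1-(N-1)2^{-t}$. Fix $R_1,\dots,R_t$ for which the set $A'$ of isolated elements satisfies

$$|A'|\ge\big(1-(N-1)2^{-t}\big)|A|.$$

If $b\in A'$ and $a\prec b$, then $F_a(b)=0$. The matrix $(F_a(b))_{a,b\in A'}$ is thus triangular with unit diagonal. The functions $F_a$, $a\in A'$, are therefore linearly independent, and $|A'|\le\dim W$. Now apply (1). ∎

We can now prove the main result.

**Theorem 3.5** *Let $H$, $L$, $J$ and $P$ be arbitrary. Let $0<\epsilon\le1$, and let $s,t\ge0$ and $1\le N\le2^t$ be integers. Then*

$$P^m\big\{\boldsymbol z:\exists h\in H,\ \mathrm{er}_P(h)\ge\epsilon,\ |J(\boldsymbol z,h)|\le s,\ \lambda(\boldsymbol z,h)\le N\big\}\le\frac{\mathrm{Bin}(m,s+t,\epsilon)}{1-(N-1)2^{-t}}.\tag{2}$$

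*In particular, for all integers $s,t\ge0$,*

$$P^m\big\{\boldsymbol z:\exists h\in H,\ \mathrm{er}_P(h)\ge\epsilon,\ |J(\boldsymbol z,h)|\le s,\ \lambda(\boldsymbol z,h)\le 2^t\big\}\le2\,\mathrm{Bin}(m,s+t+1,\epsilon).\tag{3}$$

**Proof:** Let $G$ be the event in (2). Fix $0<\epsilon'<\epsilon$, let $q$ be large, and put $n=\lfloor\epsilon'q\rfloor$. Draw an $m\times q$ array $\boldsymbol w=(w_{i,c})$ of independent examples from $P$. Each $a\in[q]^m$ selects a sample

$$\boldsymbol z^a=(w_{1,a_1},\dots,w_{m,a_m}).$$

Let $A=A(\boldsymbol w)$ consist of those $a$ for which some $h$ has the following two properties.

- It satisfies $|J(\boldsymbol z^a,h)|\le s$ and $\lambda(\boldsymbol z^a,h)\le N$.
- In every row $i$ there are at least $n$ columns $c\ne a_i$ with $w_{i,c}\in E_h$.

We first bound the expected size of $A$ from below. Fix $a$. The sample $\boldsymbol z^a$ has distribution $P^m$ and is independent of the other entries. Condition on a value of $\boldsymbol z^a$ in $G$, and fix a hypothesis $h$ as in the definition of $G$. Its numbers of errors on the other entries of the $m$ rows are independent binomial variables, each with $q-1$ trials and success probability at least $\epsilon$. Let $\theta_q$ be the probability that a binomial $(q-1,\epsilon)$ variable is at least $n$. Then $\Pr(a\in A)\ge\theta_q^mP^m(G)$, and so

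$$\mathbb E|A|\ge q^m\theta_q^m\,P^m(G).\tag{4}$$

Next we bound $|A|$ from above for each fixed array. For $a\in A$ choose a hypothesis $h_a$ with the two properties. Put $J(a)=J(\boldsymbol z^a,h_a)$, and let $S_i(a)$ consist of $n$ columns $c\ne a_i$ with $w_{i,c}\in E_{h_a}$. Order $A$ by decreasing luckiness, breaking ties arbitrarily, so that

$$a\prec b\quad\Longrightarrow\quad L(\boldsymbol z^a,h_a)\ge L(\boldsymbol z^b,h_b).$$

Suppose that $a\prec b$ and $a\to b$. We claim that $D(a,b)$ is replaceable for $(\boldsymbol z^b,h_b)$, with witness $(\boldsymbol z^a,h_a)$. The two samples agree outside $D(a,b)$, which is (i). For $i\in D(a,b)$ we have $b_i\in S_i(a)$, so $h_a$ errs on $z^b_i$, which is (ii). The order gives (iii), and $a\to b$ gives (iv).

The empty set is also replaceable and is not in $\mathcal D(b)$. Hence $|\mathcal D(b)|\le N-1$, and Lemma 3.4 applies. Together with (4) it gives

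$$\theta_q^m\,P^m(G)\le\frac{\mathrm{Bin}(m,s+t,n/q)}{1-(N-1)2^{-t}}.$$

As $q\to\infty$ we have $n/q\to\epsilon'$, and $\theta_q\to1$ by the law of large numbers. Letting $\epsilon'$ increase to $\epsilon$ proves (2). For (3), apply (2) with $N=2^t$ and with $t+1$ in place of $t$. ∎

The theorem takes no union bound over the values of $L$. The hierarchy may be uncountable, and its classes need no prior weights. A union bound over the integers $s$ and $t$ alone gives an explicit error bound. For $r\ge1$ and $0<\delta<1$ define

$$\epsilon(m,r,\delta)=\frac1m\left(r+\sqrt{2r\ln\frac{4r^3}\delta}+\ln\frac{4r^3}\delta\right),$$

which is increasing in $r$.

**Corollary 3.6** *For any $L$, $J$ and $P$, with probability at least $1-\delta$ every $h\in H$ satisfies*

$$\mathrm{er}_P(h)\le\epsilon(m,r,\delta),\qquad\text{where }r=|J(\boldsymbol z,h)|+\lceil\log\lambda(\boldsymbol z,h)\rceil+1 .$$

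**Proof:** Fix $s,t\ge0$. Put $r=s+t+1$, $\Lambda=\ln(4r^3/\delta)$, $v=\sqrt{2\Lambda/r}$ and $\epsilon=\epsilon(m,r,\delta)$. If $\epsilon\ge1$, the bound cannot fail for this pair. Otherwise let $\mu=m\epsilon$, so that $\mu=r(1+v+v^2/2)\le re^v$. Chernoff's inequality gives

$$\mathrm{Bin}(m,r,\epsilon)\le e^{r-\mu}(\mu/r)^r\le e^{-rv^2/2}=e^{-\Lambda}.$$

By (3), the pair $(s,t)$ contributes failure probability at most $\delta/(2r^3)$. There are $r$ pairs for each $r$, and $\sum_{r\ge1}\delta/(2r^2)<\delta$. ∎

Without anchors and at fixed confidence, the bound is $(1+o(1))(\log\lambda)/m$ as $\lambda\to\infty$. In comparison with Theorem 2.1, the smoothness assumption and the term in $\eta$ have gone, a count on the training sample takes the place of $\phi$, and the leading constant is halved. For the VC dimension $U$ measured on the sample, Example 3.2 gives leading term $U\log(em/U)/m$. The corresponding term in [21, Corollary 6.9] has coefficient $6.16$.

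The two notions of level differ, so we do not claim that $\lambda\le\phi$ for every probably smooth function. The replacement level is, however, easily bounded for all the examples of [21].

### 3.3 A Matching Lower Bound

**Proposition 3.7** *For all $m\ge1$, $0<\epsilon\le1$ and integers $s,t\ge0$, there are $H$, $L$, $J$ and $P$ for which the probability in (3) is at least $\mathrm{Bin}(m,s+t,\epsilon)$. This remains true if $h$ is required to be consistent.*

**Proof:** Let the inputs be uniform on $[0,1]$, with all labels positive, and identify an example with its input. For each finite set $F$, let $h_F$ be negative exactly on $[0,\epsilon]\setminus F$. Each of these hypotheses has error $\epsilon$. Put $I(\boldsymbol z)=\{i:z_i\le\epsilon\}$, and let $J(\boldsymbol z,h)$ consist of the $\min\{s,|I(\boldsymbol z)|\}$ smallest elements of $I(\boldsymbol z)$. Define

$$L(\boldsymbol z,h)=\sum_{i\in J(\boldsymbol z,h)}2^{-i}$$

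on consistent pairs, and $L=-\infty$ elsewhere.

Take $h=h_F$ with $F=\{z_1,\dots,z_m\}$, and let $B$ be replaceable with witness $(\boldsymbol z',g)$. By (ii), $B\subseteq I(\boldsymbol z)$, and then $I(\boldsymbol z')\subseteq I(\boldsymbol z)$ by (i). So $J(\boldsymbol z',g)$ has no more elements than $J(\boldsymbol z,h)$, and its $j$th smallest element is at least the $j$th smallest element of $J(\boldsymbol z,h)$. Condition (iii) now forces the two sets to be equal. By (iv),

$$B\subseteq I(\boldsymbol z)\setminus J(\boldsymbol z,h).$$

Thus $\lambda(\boldsymbol z,h)\le2^t$ whenever $|I(\boldsymbol z)|\le s+t$, an event of probability $\mathrm{Bin}(m,s+t,\epsilon)$. ∎

When $s=0$ this construction is a single class, with all consistent hypotheses equally lucky. An arbitrary data-dependent hierarchy therefore costs at most one further error, and a factor two in confidence, beyond what is already necessary for a fixed class. For fixed $0<c<1$ we have $\mathrm{Bin}(m,t,ct/m)\to1$ as $t\to\infty$ with $t\le m$. Hence the leading constant in Corollary 3.6 cannot be reduced.

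## 4 Errors on the Training Sample

Theorem 3.5 does not assume consistency, but it is useful to have a bound in which training errors and dichotomies appear separately. In this section there are no anchors, and $L$ is *symmetric*, meaning invariant under permutations of the sample. For an integer $k\ge1$ put

$$\lambda_k(\boldsymbol z,h)=\sum_{B\text{ replaceable for }(\boldsymbol z,h)}\binom k{|B|}.$$

The next proof begins as in [15, 12], where a count on an enlarged sample is bounded in the worst case. The additional step transfers that count to a training sample.

**Lemma 4.1** *If $L$ is symmetric, then for all $M,\epsilon>0$,*

$$P^m\big\{\boldsymbol z:\exists h\in H,\ \mathrm{er}_P(h)\ge\epsilon,\ \lambda_k(\boldsymbol z,h)\le M\big\}\le\frac{M\,k!}{(m\epsilon)^k}.$$

**Proof:** Call the event $G$, and draw $\boldsymbol w$ from $P^{m+k}$. For a $k$-element set $K\subseteq[m+k]$, let $\boldsymbol w^K$ be the sample left after deleting the indices in $K$. Call $K$ *marked* if some $h_K$ satisfies $\lambda_k(\boldsymbol w^K,h_K)\le M$ and errs on $w_i$ for all $i\in K$. Conditioning on $\boldsymbol w^K$ shows that $K$ is marked with probability at least $\epsilon^kP^m(G)$.

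We claim that at most $M$ sets are marked. If there are any, fix $h_K$ for each, and let $K_0$ minimize $L(\boldsymbol w^K,h_K)$ among them. For a marked $K$, regard $B=K\setminus K_0$ as a set of positions in $\boldsymbol w^{K_0}$. Replacing those examples by the ones indexed by $K_0\setminus K$ gives a permutation of $\boldsymbol w^K$. With $h_K$, this is a witness that $B$ is replaceable for $(\boldsymbol w^{K_0},h_{K_0})$. Given $B$, the set $K$ is determined by $K_0\setminus K$, for which there are $\binom k{|B|}$ choices. So the number of marked sets is at most $\lambda_k(\boldsymbol w^{K_0},h_{K_0})\le M$.

Taking expectations gives $\binom{m+k}k\epsilon^kP^m(G)\le M$. Finally, $\binom{m+k}k\ge m^k/k!$. ∎

Let $\bar\lambda(\boldsymbol z,h)$ be the number of distinct sets $\{i:z_i\in E_g\}$, as $(\boldsymbol z',g)$ ranges over the witnesses of all sets replaceable for $(\boldsymbol z,h)$. For binary classifiers this is the number of dichotomies of the training sample realized by witnesses.

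**Theorem 4.2** *Let $L$ be any symmetric luckiness function and let $0<\delta<1$. With probability at least $1-\delta$, every $h\in H$ satisfies*

$$\mathrm{er}_P(h)\le\frac1m\left(j+4\sqrt{j\Lambda}+7\Lambda\right),$$

*where $j=\mathrm{Er}_{\boldsymbol z}(h)$ and $\Lambda=2\ln\big(e(j+2)\bar\lambda(\boldsymbol z,h)\big)+\ln(1/\delta)$.*

**Proof:** Replacing $L$ by $e^L$, we may assume it is finite. Fix integers $j\ge0$ and $n\ge1$. Let $L_j$ equal $L$ on pairs with at most $j$ training errors, and $-\infty$ elsewhere. This function is symmetric.

Suppose $\mathrm{Er}_{\boldsymbol z}(h)=j$ and $\bar\lambda(\boldsymbol z,h)\le e^n$. A witness $(\boldsymbol z',g)$ for $B$ under $L_j$ is also a witness under $L$. The set of errors of $g$ on $\boldsymbol z$ is therefore one of at most $e^n$ sets. It contains $B$ and has at most $j$ other elements. So at most $e^n\binom{j+b}b$ sets of size $b$ are replaceable under $L_j$. For $1\le b\le k$,

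$$\binom{j+b-1}{b-1}\Big/\binom{j+b}b=\frac b{j+b}\le\frac k{j+k}.$$

Consequently, with respect to $L_j$,

$$\lambda_k(\boldsymbol z,h)\le e^n\binom{j+k}k\sum_{b=0}^k\binom kb\Big(\frac k{j+k}\Big)^{k-b}\le e^n\,\frac{(j+2k)^k}{k!}.$$

Now choose

$$\Lambda_0=2n+\ln\frac{(j+1)(j+2)}\delta,\qquad k=\left\lceil\Lambda_0+\sqrt{j\Lambda_0}\right\rceil,\qquad m\epsilon=(j+2k)e^{\Lambda_0/k}.$$

By Lemma 4.1, the probability that some such $h$ has error at least $\epsilon$ is at most

$$e^{n-\Lambda_0}=\frac{\delta e^{-n}}{(j+1)(j+2)}.$$

The sum over $j$ and $n$ is less than $\delta$. Since $e^u\le1+2u$ on $[0,1]$ and $\Lambda_0\ge2$,

$$m\epsilon\le j+2k+\frac{2j\Lambda_0}k+4\Lambda_0\le j+4\sqrt{j\Lambda_0}+7\Lambda_0 .$$

For a given $h$ take $n=\lfloor\ln\bar\lambda(\boldsymbol z,h)\rfloor+1$, which makes $\Lambda_0\le\Lambda$. ∎

## 5 Large Margin Classifiers

Let $\mathcal F$ be any class of real-valued functions on $X$, and let $f$ err on $(x,y)$ when $yf(x)\le0$. The *margin* of $f$ on $\boldsymbol z$ is $\min_iy_if(x_i)$.

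A set of inputs is *$\alpha$-shattered* if there are thresholds $r_x$ with the following property. For each subset, some $f\in\mathcal F$ has $f(x)\ge r_x+\alpha$ on that subset and $f(x)\le r_x-\alpha$ on the rest of the set. The fat-shattering dimension at scale $\alpha$ is the supremum of the sizes of such sets.

**Definition 5.1** *For $\gamma>0$, let $N_\gamma(\boldsymbol z)$ be the number of sets $B\subseteq[m]$ for which some $g\in\mathcal F$ satisfies*

$$y_ig(x_i)\le0\quad(i\in B),\qquad y_ig(x_i)\ge\gamma\quad(i\notin B).$$

A function with even one value $y_ig(x_i)$ strictly between $0$ and $\gamma$ contributes nothing to this count. For that reason $N_\gamma$ can be far smaller than a covering number.

**Theorem 5.2** *For any $\mathcal F$ and $P$, with probability at least $1-\delta$ the following holds for all $\gamma>0$ simultaneously. Every $f\in\mathcal F$ with margin at least $\gamma$ on $\boldsymbol z$ satisfies*

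$$\mathrm{er}_P(f)\le\epsilon\big(m,\lceil\log N_\gamma(\boldsymbol z)\rceil+1,\delta\big).$$

*Moreover, whenever such an $f$ exists, $N_\gamma(\boldsymbol z)\le\sum_{j\le d}\binom mj$, where $d$ is the size of the largest $\gamma/2$-shattered subset of $\{x_1,\dots,x_m\}$.*

**Proof:** Let $L(\boldsymbol z,f)$ be the margin, and suppose it is at least $\gamma$. If $B$ is replaceable with witness $(\boldsymbol z',g)$, then $y_ig(x_i)\le0$ on $B$ by (ii), and $y_ig(x_i)\ge\gamma$ off $B$ by (i) and (iii). Hence $\lambda(\boldsymbol z,f)\le N_\gamma(\boldsymbol z)$, and Corollary 3.6 gives the first assertion.

Suppose the family of sets in Definition 5.1 shatters $I\subseteq[m]$. Since $f$ is consistent, equal inputs have equal labels, so no set of the family separates their indices. The inputs $x_i$, $i\in I$, are therefore distinct. They are $\gamma/2$-shattered with thresholds $y_i\gamma/2$, so $|I|\le d$. Sauer's lemma gives the second assertion. ∎

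For comparison, the bound of [21, Theorem 3.9] is

$$\frac2m\left(k\log\frac{8em}k\log(32m)+\log\frac{8m}\delta\right),$$

where $k$ bounds the fat-shattering dimension at scale $\gamma/8$ on the whole input space. For $d\ge1$, Theorem 5.2 has leading term at most $d\log(em/d)/m$, with $d\le k$ measured on the sample at scale $\gamma/2$.

We do not claim the worst-case order $d\log(m/d)/m$ as new. It can be obtained from the argument that Høgsgaard [15] gives for voting classifiers. See also the $\epsilon$-net theorem for partial concept classes [6], and [2] for additive deviations at the optimal scale. Both [15] and [12] count sets like those of Definition 5.1, but they do so in the worst case over enlarged samples.

Theorem 5.2 shows that the count *on the observed sample* suffices. Its leading constant is optimal, since the class of Proposition 3.7 has $N_1(\boldsymbol z)=2^{|I(\boldsymbol z)|}$ almost surely. The second example below shows that the gain over fat-shattering bounds can be nearly a factor of $m$.

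## 6 Examples of Replacement Levels

In each of the following examples the level is bounded by a deterministic argument about a single sample.

### First Example

Let $X$ be a real Hilbert space and let $\mathcal F=\{x\mapsto\langle w,x\rangle+\theta:\|w\|\le1,\ \theta\in\mathbb R\}$. Samples lying in a subspace and samples lying in a small ball are treated separately in [21], where it is conjectured that closeness to a subspace can also be exploited. One estimate covers all three cases. It is of the type proved by Sabato, Srebro and Tishby [19], and we include the short argument.

**Proposition 6.1** *If $x_1,\dots,x_m$ lie within distance $\rho$ of an affine subspace of dimension $k$, then the dimension $d$ in Theorem 5.2 satisfies*

$$d\le\left(\sqrt{k+1}+2\rho/\gamma\right)^2.$$

**Proof:** Suppose $x_1,\dots,x_d$ are $\gamma/2$-shattered. We may assume $d>k+1$. Write $x_i=p_i+e_i$, with $p_i$ in the subspace and $\|e_i\|\le\rho$. The space

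$$V=\Big\{v\in\mathbb R^d:\sum_iv_i=0,\ \sum_iv_ip_i=0\Big\}$$

has dimension at least $d-k-1$. For $v\in V$, let $f_+$ and $f_-$ realize the sign pattern of $v$ and its opposite. Then

$$\gamma\|v\|_1\le\sum_iv_i\big(f_+(x_i)-f_-(x_i)\big)\le2\Big\|\sum_iv_ie_i\Big\|.$$

Take $v=\Pi\sigma$, where $\Pi$ is the orthogonal projection onto $V$ and $\sigma$ is uniform on $\{-1,1\}^d$. If $\Gamma$ is the Gram matrix of the $e_i$, then

$$\mathbb E\|v\|_1\ge\mathbb E\langle\Pi\sigma,\sigma\rangle=\dim V,\qquad\mathbb E\Big\|\sum_iv_ie_i\Big\|^2=\mathrm{tr}(\Pi\Gamma\Pi)\le\mathrm{tr}\,\Gamma\le d\rho^2.$$

Hence $d\le k+1+2\rho\sqrt d/\gamma$. Divide by $\sqrt d$ and use $d>k+1$. ∎

The subspace, its dimension, the distance $\rho$ and the margin may all be chosen after seeing the data, at no cost.

With $k=0$ and $\rho$ equal to the observed radius $R$, the leading term is $O((R/\gamma)^2\log m/m)$. The luckiness bound of [21, Corollary 6.4] has three logarithmic factors. Our bound applies to every hyperplane with the stated margin. For the homogeneous maximal margin hyperplane itself, Hanneke and Kontorovich [12] show that the remaining logarithm is unnecessary.

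### Second Example

Let $\mathcal F$ be the class of all 1-Lipschitz functions on a metric space. Form a graph on the sample by joining two examples when their labels agree and their inputs are at distance less than $\gamma$. Let $c_\gamma(\boldsymbol z)$ be its number of connected components.

**Corollary 6.2** *With probability at least $1-\delta$, for all $\gamma>0$, every 1-Lipschitz function with margin at least $\gamma$ has error at most $\epsilon(m,c_\gamma(\boldsymbol z)+1,\delta)$.*

**Proof:** If $i$ and $j$ are joined and $g$ is 1-Lipschitz, then $|y_ig(x_i)-y_jg(x_j)|<\gamma$. Each set in Definition 5.1 is therefore a union of components. So $N_\gamma(\boldsymbol z)\le2^{c_\gamma(\boldsymbol z)}$, and Theorem 5.2 applies. ∎

The bound depends on the number of clusters and not on their diameters. To see the effect, let $\gamma=12(\ln m)/m$, with $m$ large enough that $\gamma\le1$. Let $x$ be uniform on $\{x\in\mathbb R:\gamma\le|x|\le1+\gamma\}$, labelled by its sign. The identity function has margin at least $\gamma$.

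Cut each of the two intervals into $\lfloor2/\gamma\rfloor+1$ equal cells, whose length lies in $[\gamma/3,\gamma/2)$. Some cell is empty with probability at most $(6/\gamma)e^{-m\gamma/6}\le1/m$. When no cell is empty, $c_\gamma(\boldsymbol z)=2$, and the corollary gives error $O(\ln(2/\delta)/m)$ for every function of margin at least $\gamma$.

On the other hand, sample points taken from every fourth cell of one interval are at mutual distance at least $\gamma$. Any assignment of the values $\pm\gamma/2$ to them extends to a 1-Lipschitz function. The fat-shattering dimension on the sample, at scale $\gamma/2$, is thus at least $m/(24\ln m)$. Even a bound of order $d/m$ would give no better than order $1/\ln m$.

### Third Example

The last example illustrates anchors. For a separable sample containing both labels, let $h(\boldsymbol z)=(w,\theta)$ be the unique minimizer of $\|w\|$ subject to $y_i(\langle w,x_i\rangle+\theta)\ge1$ for all $i$. Let $J(\boldsymbol z,h(\boldsymbol z))$ be a smallest set of constraints under which $h(\boldsymbol z)$ remains the unique minimizer. Its size is at most the number of support vectors. Put $L(\boldsymbol z,h(\boldsymbol z))=\|w\|$, so that smaller margins rank higher. On all other pairs put $L=-\infty$ and $J=\emptyset$.

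Let $(\boldsymbol z',g)$ witness that $B$ is replaceable for $(\boldsymbol z,h(\boldsymbol z))$. By (iii), $g=h(\boldsymbol z')$. By (i) and (iv), the anchors of $g$ are examples of $\boldsymbol z$, so $h(\boldsymbol z)$ satisfies their constraints. By (iii) again, its weight vector is no longer than that of $g$. Uniqueness gives $g=h(\boldsymbol z)$, and then $B=\emptyset$ by (ii).

Thus $\lambda=1$. By (2) with $N=1$ and $t=0$, the probability that the maximal margin hyperplane has at most $s$ support vectors and error at least $\epsilon$ is at most $\mathrm{Bin}(m,s,\epsilon)$. Binomial bounds of this kind are known in scenario optimization [7, 10]. Here one arises as the case of replacement level one.

## 7 Conclusions

Every luckiness function yields a generalization bound in terms of its replacement level on the training sample. Each bit of that level costs as much as one error on a test set, and the resulting tail bound is tight up to one error and a factor of two. This also answers the question of [21] about the extra logarithm. It is necessary under probable smoothness, and it is absent when the level is defined by replacement.

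Some questions remain. The replacement level may be hard to compute exactly, although any upper bound on it can be used. It also considers all possible replacements, including very improbable ones, and a version that discounts them could be sharper for particular algorithms. Finally, the constants 4 and 7 in Theorem 4.2 have not been optimized. It would be interesting to find a joint tail bound for training errors and dichotomies as precise as Theorem 3.5.
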